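\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Retr}{Retr}
\DeclareMathOperator{\smax}{smax}

\title{The price of an ambient linear minimization oracle\\ in manifold optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

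\begin{document}
\maketitle

\begin{abstract}
Manifold constrained steepest descent (MCSD) replaces the linear minimization
oracle (LMO) of a tangent space by the LMO of the ambient norm, followed by a
Euclidean projection. We determine the worst-case cost of this replacement for
deterministic algorithms, in unrestricted dimension, when the norm is a black
box. Suppose that the objective is \(L\)-smooth along the manifold in the
chosen norm, that its initial gap is at most \(\Delta\), and that the tangent
projections have operator norm at most \(\mu\). With a tangent LMO, \(O(K)\)
queries give an \(\eps\)-stationary point in the tangent dual norm, where
\(K=L\Delta/\eps^2\). For \(\mu\) and \(K\) above an absolute constant, we
show that the complexity with an ambient LMO is \(\Theta(\mu^2K)\), so the
tangent-projected form of MCSD is optimal. For ellipsoidal norms, a new method
needs only \(O(\mu^{3/2}K\log\mu)\) queries, and \(\Omega(\mu^{3/2}K)\) are
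necessary once \(K\) exceeds a constant multiple of \(\log^4\mu\). If the
operator defining the ellipsoid can also be applied, the complexity is
\(\Theta(\mu K)\). All three lower bounds hold on a linear subspace that is
known to the algorithm.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let \(\M\) be an embedded submanifold of a Euclidean space \(\E\), and let
\(f:\E\to\R\) be differentiable. We are interested in the cost of finding an
approximately stationary point of
\begin{equation}\label{eq:problem}
  \min_{x\in\M}f(x)
\end{equation}
when smoothness and stationarity are measured in a norm \(\|\cdot\|\) that
need not be the Euclidean one. Steepest descent in this geometry minimizes a
linear function over the intersection of the unit ball with a tangent space.
For the spectral norm, this \emph{tangent LMO} underlies Manifold Muon
\cite{Ber}, and closed forms are known for some matrix manifolds
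\cite{SMR,iMuon}. For an ellipsoidal norm, it is Riemannian preconditioning
\cite{MS}. In general it requires an inner solver, even if the LMO of the
whole unit ball is cheap.

Yang and Lai \cite{YL} avoid the inner solver. Their method MCSD, and its
tangent-projected variant MCSD-TP, call the \emph{ambient} LMO once at the
Riemannian gradient and then project. For ellipsoidal norms, this is the
precondition-then-project strategy of Kressner, Steinlechner, and Vandereycken
\cite{KSV}. Yang and Lai prove an \(O(\log T/\sqrt T)\) stationarity bound
after \(T\) iterations, and they leave the comparison of ambient with
Riemannian preconditioning as a direction for future work. Their bound measures
smoothness in the Euclidean norm, so it does not show how much of the benefit
of the chosen norm survives the projection. A direct calculation bounds the
loss by \(\mu^2\), where \(\mu\) is the operator norm of the tangent projection
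in the chosen norm. We ask whether any use of the same oracle can lose less.

The lower bounds that we know do not address this question. Gradient descent is
optimal for smooth nonconvex Euclidean problems \cite{CDHS}, but that result
has no dependence on \(\mu\). Lower bounds in non-Euclidean or mismatched
geometries \cite{GN,LLZ,Log} concern convex objectives. In lower bounds for LMO
methods \cite{Jag,GL}, the oracle describes the feasible set and not the
metric. For constrained nonconvex problems, the bounds of \cite{LLX,HMT} count
products with a constraint matrix or calls to a projection oracle, in the
Euclidean norm. In our model the constraint is known and all operations on it
are free. The only obstacle is that the norm is accessed in the ambient space.

\paragraph{Contributions}
Table~\ref{tab:main} summarizes the results. For general norms, no
deterministic algorithm improves on MCSD-TP by more than a constant factor. In
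particular, inner solvers, warm starts, and momentum cannot help in the worst
case. For ellipsoidal norms, the exponent of \(\mu\) is \(3/2\).
Algorithm~\ref{alg:epoch} attains it up to a logarithm, with the same oracles
as MCSD-TP together with function values. The matching lower bound is the main
construction of the paper. If the metric can be applied as well as inverted,
preconditioned conjugate gradients reduce the exponent to \(1\), and this is
again optimal. The upper bounds hold on general manifolds under
Assumption~\ref{ass:main}. The lower bounds are worst-case over norms and
dimensions, and make no claim about a fixed, explicitly known norm.

\begin{table}[ht]
\centering
\caption{Deterministic query complexity under Assumption~\ref{ass:main}, with
\(K=L\Delta/\eps^2\) and \(\mu,K\ge C\) for an absolute constant \(C\)
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). A tangent LMO gives \(O(K)\).}
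\label{tab:main}
\small
\begin{tabular}{@{}lllll@{}}
\toprule
Model & Norm & Access to the norm & Upper bound & Lower bound\\
\midrule
(G) & arbitrary & ambient LMO & \(O(\mu^2K)\) & \(\Omega(\mu^2K)\)\\
(E) & ellipsoidal & ambient LMO & \(O(\mu^{3/2}K\log\mu)\)
    & \(\Omega(\mu^{3/2}K)\) if \(K\ge C\log^4\mu\)\\
(E+) & ellipsoidal & ambient LMO and metric & \(O(\mu K)\) & \(\Omega(\mu K)\)\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

This section fixes the problem class and the three oracle models.

\paragraph{Notation}
The inner product and Euclidean norm of \(\E\) are \(\ip\cdot\cdot\) and
\(\|\cdot\|_\E\), and \(\|\cdot\|_*\) is the dual of \(\|\cdot\|\). A
differentiable function \(h\) on a convex subset of a Euclidean space is
\emph{\(L\)-smooth} for a norm if
\(\ip{\nabla h(u)-\nabla h(v)}{d}\le L\|u-v\|\,\|d\|\) for all \(u,v\) in the
subset and all \(d\) in that space. A norm is \emph{ellipsoidal} if
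\(\|u\|^2=\ip u{\cB u}\) for a self-adjoint positive-definite operator
\(\cB\). Inequalities between vectors are entrywise. All constants hidden in
\(O(\cdot)\) and \(\Omega(\cdot)\) are absolute.

\subsection{Problem class}

Let \(\Retr\) be a retraction on \(\M\), and let \(P_x\) be the orthogonal
projector onto \(T_x\M\).

\begin{assumption}\label{ass:main}
The point \(x_0\in\M\) and the constants \(\mu\ge1\) and \(L,\Delta,\eps>0\)
satisfy \(f(x_0)-\inf_\M f\le\Delta\), and for every \(x\in\M\):
\begin{enumerate}
\item[(i)] \(\|P_xs\|\le\mu\|s\|\) for all \(s\in\E\);
\item[(ii)] \(f\circ\Retr_x\) is \(L\)-smooth for \(\|\cdot\|\) on
\(\{d\in T_x\M:\|d\|\le\eps/L\}\).
\end{enumerate}
\end{assumption}

Throughout, \(K:=L\Delta/\eps^2\). The \emph{tangent dual norm} is
\begin{equation}\label{eq:sigma}
  \sigma_x(g):=\max\{\ip gd:d\in T_x\M,\ \|d\|\le1\}
  =\min_{z\perp T_x\M}\|g+z\|_*,
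\end{equation}
where the equality is the Hahn--Banach theorem. We call \(x\)
\emph{\(\eps\)-stationary} if \(\sigma_x(\nabla f(x))\le\eps\). For tangent
\(g\), the identity \(\ip gs=\ip g{P_xs}\) gives
\begin{equation}\label{eq:compare}
  \sigma_x(g)\le\|g\|_*\le\mu\,\sigma_x(g).
\end{equation}
The measure in \cite{YL} is \(\|P_x\nabla f(x)\|_*\). By \eqref{eq:compare},
our lower bounds also hold for that measure. Among our upper bounds, only the
one for MCSD-TP is claimed for it.

\begin{remark}[Size of \(\mu\)]
For the spectral norm on the Stiefel manifold,
\(P_XS=S-X\operatorname{sym}(X^\top S)\) gives \(\mu=2\) as a valid constant.
For the spectral norm on the sphere \(\{X\in\R^{n\times n}:\|X\|_F^2=2\}\),
projecting the identity at
\(X=\operatorname{diag}(1,(n-1)^{-1/2},\dots,(n-1)^{-1/2})\) shows that
\(\mu\ge(\sqrt{n-1}-1)/2\). For an ellipsoidal norm, the square root of the
condition number of \(\cB\) is always valid, but \(\mu\) can be much smaller.
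\end{remark}

\subsection{Oracle models}

An algorithm is given \(\E\), \(\M\), \(\Retr\), \(x_0\), and
\(\mu,L,\Delta,\eps\). It may perform any computation with these data, and it
must output a point of \(\M\). It learns about \(f\) and \(\|\cdot\|\) through
\emph{queries} at arbitrary points \(q\in\E\). A query returns either
\((f(q),\nabla f(q))\) or an output of the ambient LMO,
\[
  s(q)\in\operatorname*{argmin}_{\|s\|\le1}\ip qs,\qquad s(0)=0.
\]
The selection \(s(\cdot)\) is part of the instance. In model (G) the norm is
arbitrary. In model (E) it is ellipsoidal. In model (E+) it is ellipsoidal, and
a query may also ask for \(\cB q\).

It is convenient to replace \(s(q)\) by \(J(q):=\ip q{s(q)}s(q)\). The possible
values of \(J(q)\) are exactly the subgradients of \(\frac12\|\cdot\|_*^2\) at
\(q\), and \(s(q)=-J(q)/\ip q{J(q)}^{1/2}\) for \(q\ne0\). For an ellipsoidal
norm, \(J=\cB^{-1}\).

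\section{Algorithms}\label{sec:alg}

We describe one outer iteration of each method at a point \(x\in\M\). Write
\(T=T_x\M\), \(P=P_x\), \(\sigma=\sigma_x\), and \(g=P\nabla f(x)\). For an
ellipsoidal norm, put
\[
  \cA:=P\cB|_T,\qquad \cC:=P\cB^{-1}|_T .
\]
Riemannian preconditioning applies \(\cA^{-1}\), while one LMO call applies
\(\cC\). Inequality~\eqref{eq:compare} reads
\begin{equation}\label{eq:spectral}
  \cA^{-1}\preceq\cC\preceq\mu^2\cA^{-1}.
\end{equation}

\subsection{Two known methods}\label{sec:known}

In model (G) we use MCSD-TP \cite[Algorithm~2]{YL} with a constant step size.
It stops if \(\|g\|_*\le\eps\). Otherwise it moves to
\(\Retr_x(\alpha Ps(g))\), where \(\alpha=\eps/(L\mu^2)\). On a linear
subspace with \(\Retr_x(d)=x+d\), it coincides with MCSD.

In model (E+) we run \(\lceil\mu\rceil\) conjugate-gradient steps on
\(\cA d=-g\), starting from zero, with preconditioner \(\cC\). If the result
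satisfies \(\|d\|\le\sqrt3\,\eps/2\), we stop. Otherwise we move to
\(\Retr_x(\eps d/(2L\|d\|))\).

\subsection{A faster method for ellipsoidal norms}

In model (E) the operator \(\cA\) is unavailable. Define
\[
  \phi(u):=\frac L{\eps^2}f\bigl(\Retr_x(\eps u/L)\bigr),\qquad
  [u,v]:=\mu^2\ip u{\cC^{-1}v},\qquad |u|:=[u,u]^{1/2}
\]
on \(T\). By \eqref{eq:spectral},
\begin{equation}\label{eq:sandwich}
  \|u\|\le|u|\le\mu\|u\|.
\end{equation}
The gradient of \(\phi\) for \([\cdot,\cdot]\) is
\(G(u)=\mu^{-2}\cC\nabla\phi(u)\), which costs two queries. No solve with
\(\cC\) is needed: if \(v=\mu^{-2}\cC\bar g\) is stored together with
\(\bar g\), then \([v,v']=\ip{\bar g}{v'}\).

Algorithm~\ref{alg:epoch} looks for a short convex combination of gradients
near zero, which certifies that \(x\) is stationary. A large gradient is not
added to the combination. It is used for a descent step instead, and the
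combination is kept.

\begin{algorithm}[ht]
\caption{One outer iteration in model (E)}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE Set \(\gamma=1/(4\mu)\), \(\eta=1/(4\mu^{3/4})\), \(u=0\), and \(v=G(0)\).
\WHILE{\(\phi(u)>\phi(0)-\gamma/16\)}
  \STATE If \(|v|\le\gamma\), \textbf{stop} the whole method and output \(x\).
  \STATE Set \(d=-v/|v|\) and \(\psi(t)=\phi(u+td)-\phi(u)+\gamma t/2\).
  \IF{\(\psi(1/8)\le0\)}
    \STATE Set \(u\leftarrow u+d/8\). \COMMENT{long step}
  \ELSE
    \STATE Bisect \([0,1/8]\) to find \(t_0<t_1\le t_0+\gamma/4\) with
    \(\psi(t_0)\le0<\psi(t_1)\). Set \(y=u+t_0d\).
    \IF{\(|G(y)|\ge\eta\)}
      \STATE Set \(u\leftarrow y-\eta G(y)/|G(y)|\). \COMMENT{gradient step}
    \ELSE
      \STATE Replace \(v\) by the \(|\cdot|\)-shortest point of the segment
      from \(v\) to \(G(y)\). \COMMENT{null step}
    \ENDIF
  \ENDIF
\ENDWHILE
\RETURN the next iterate \(\Retr_x(\eps u/L)\).
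\end{algorithmic}
\end{algorithm}

\begin{remark}[Relation to Goldstein methods]
The null step is the minimum-norm update of \cite{ZLJSJ,DDLPY}, and the
bisection is from \cite{KS,JKLSZ}. We add the threshold \(\eta\), which
replaces the Lipschitz constant of the objective in their analyses. The
resulting count has the form \(\delta^{-1/2}\gamma^{-3/2}\), up to a logarithm,
for a Goldstein radius \(\delta\) of order one. Cutkosky, Mehta, and Orabona
\cite{CMO} obtained such a rate by online learning when the Hessian is
Lipschitz, which we do not assume.
\end{remark}

\section{Convergence analysis}\label{sec:upper}

We first bound the cost of one outer iteration in model (E), and then treat the
three models together.

\begin{lemma}[Decrease or certificate]\label{lem:epoch}
Under Assumption~\ref{ass:main}, Algorithm~\ref{alg:epoch} makes
\(O(\sqrt\mu\log(2\mu))\) queries. Either it stops and \(x\) is
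\(\eps\)-stationary, or it decreases \(f\) by at least \(\eps^2/(64\mu L)\).
\end{lemma}

\begin{proof}
By \eqref{eq:sandwich}, \(\phi\) is \(1\)-smooth on \(\{|u|\le1\}\) for both
\(\|\cdot\|\) and \(|\cdot|\).

\emph{Step 1: Localization.}
We claim that \(\phi(u)\le\phi(0)-\gamma|u|/2\) throughout. If this holds at the
start of a pass through the loop, then \(|u|<1/8\). Hence \(|y|\le1/4\), and
all points used in that pass have \(|\cdot|\)-norm at most \(1/2\). A move from
\(u\) to \(u+td\) with \(\psi(t)\le0\) decreases \(\phi\) by at least
\(\gamma t/2\). The subsequent move of length \(\eta\) in a gradient step
decreases it by at least \(\eta^2/2\ge\gamma\eta/2\). The claim follows by
induction.

\emph{Step 2: The two outcomes.}
If the loop ends, then \(f\) has decreased by at least
\((\eps^2/L)\gamma/16\), as stated. Suppose instead that \(|v|\le\gamma\). We
have \(v=\mu^{-2}\cC\bar g\), where \(\bar g\) is a convex combination of
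vectors \(\nabla\phi(y)\) with \(\|y\|\le1/4\). By \eqref{eq:sandwich},
\(\sigma(\bar g)\le\mu|v|\le1/4\). Smoothness for \(\|\cdot\|\) then gives
\(\sigma(\nabla\phi(0))\le1/2\). Since \(\nabla\phi(0)=g/\eps\), the point
\(x\) is \(\eps\)-stationary.

\emph{Step 3: Counting.}
A long step ends the loop. There are at most
\(1+\gamma/(8\eta^2)=1+\sqrt\mu/2\) gradient steps. At a null step, \(\psi'\)
is positive somewhere in \([t_0,t_1]\), so \(\psi'(t_0)>-\gamma/4\). Thus
\[
  [G(y),v]<\tfrac34\gamma|v|<\tfrac34|v|^2 .
\]
After the first null step we have \(|v|<\eta\). At each later one,
\(|v-G(y)|\le2\eta\), and \(\lambda=|v|^2/(16\eta^2)\le1\) gives
\[
  |v-\lambda(v-G(y))|^2\le|v|^2-\frac\lambda2|v|^2+4\lambda^2\eta^2
  =|v|^2-\frac{|v|^4}{64\eta^2}.
\]
So \(|v|^{-2}\) increases by at least \(1/(64\eta^2)\), and there are at most
\(2+64\eta^2/\gamma^2=2+64\sqrt\mu\) null steps. Each pass makes
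\(\lceil\log_2(2\mu)\rceil+O(1)\) queries.
\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let Assumption~\ref{ass:main} hold with \(K\ge1\). The methods of
Section~\ref{sec:alg} output an \(\eps\)-stationary point after \(O(\mu^2K)\)
queries in model \textup{(G)}, \(O(\mu^{3/2}K\log(2\mu))\) queries in model
\textup{(E)}, and \(O(\mu K)\) queries in model \textup{(E+)}.
\end{theorem}

\begin{proof}
In model (G), we have \(\|\alpha Ps(g)\|\le\alpha\mu\le\eps/L\). A step
therefore decreases \(f\) by at least
\(\alpha\|g\|_*-L\alpha^2\mu^2/2\ge\eps^2/(2L\mu^2)\), and there are at most
\(2\mu^2K\) steps. The stopping test is valid by \eqref{eq:compare}.

In model (E), Lemma~\ref{lem:epoch} allows at most \(64\mu K+1\) outer
iterations.

In model (E+), let \(d^*=-\cA^{-1}g\), so that \(\|d^*\|=\sigma(g)\). By
\eqref{eq:spectral}, the spectrum of \(\cC\cA\) lies in \([1,\mu^2]\). The
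conjugate-gradient estimate \cite[Chapters~6 and~9]{Saad} gives
\[
  \|d-d^*\|\le2\Bigl(\frac{\mu-1}{\mu+1}\Bigr)^{\lceil\mu\rceil}\|d^*\|
  \le\tfrac12\|d^*\|.
\]
Since \(d\) and \(d-d^*\) are \(\cA\)-orthogonal,
\(-\ip gd=\|d\|^2\ge\frac34\sigma(g)^2\). Hence the stopping test is valid, and
each step decreases \(f\) by at least
\(\eps\|d\|/(2L)-\eps^2/(8L)\ge\eps^2/(4L)\). There are at most \(4K+1\) outer
iterations, each with \(O(\mu)\) queries.
\end{proof}

With a tangent LMO, a step of length \(\eps/L\) from a point that is not
\(\eps\)-stationary decreases \(f\) by at least \(\eps^2/(2L)\). Thus \(2K\)
such steps suffice on every instance, including those constructed next.

\section{Lower bounds}\label{sec:lower}

This section shows that the three exponents of \(\mu\) in
Theorem~\ref{thm:upper} cannot be reduced.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants \(c,C>0\) with the following property. Let
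\(\mu\ge C\), and let \(L,\Delta,\eps>0\) satisfy \(K\ge C\). In model
\textup{(E)}, assume also that \(K\ge C\log^4\mu\). In each model there are a
Euclidean space \(\E\) and a linear subspace \(\M\), with \(x_0=0\) and
\(\Retr_x(d)=x+d\), such that every deterministic algorithm making at most
\[
  c\mu^2K\ \text{ queries in \textup{(G)}},\qquad
  c\mu^{3/2}K\ \text{ queries in \textup{(E)}},\qquad
  c\mu K\ \text{ queries in \textup{(E+)}}
\]
fails to output an \(\eps\)-stationary point on some instance of that model
satisfying Assumption~\ref{ass:main}.
\end{theorem}

Subsection~\ref{sec:reduction} reduces the theorem to the construction of a
function and two norms on the tangent space. Subsection~\ref{sec:easy} treats
models (G) and (E+), and Subsection~\ref{sec:hard} treats model (E).

\subsection{Reduction to chains}\label{sec:reduction}

We adapt the zero-chains of \cite{CDHS} so that the norm, like the objective,
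is revealed one stage at a time.

\begin{definition}[Chain]
A \emph{chain} of length \(N\) with parameters \((\mu,L,\Delta,\eps)\) consists
of a Euclidean space \(\E'\), a subspace \(T'\) with orthogonal projector
\(P'\), a norm on \(\E'\) with a selection \(J\), a function \(h:T'\to\R\), and
\(P'\)-invariant subspaces \(\{0\}=\cS_0\subset\dots\subset\cS_N\subset\E'\),
such that:
\begin{enumerate}
\item[(i)] \(P'\) has operator norm at most \(\mu\), \(h\) is \(L\)-smooth, and
\(h(0)-\inf h\le\Delta\);
\item[(ii)] \(\nabla h(P'q)\) and \(J(q)\) lie in \(\cS_{t+1}\) whenever
\(q\in\cS_t\) and \(t<N\);
\item[(iii)] \(\sigma(\nabla h(x))>\eps\) for all \(x\in\cS_N\cap T'\), where
\(\sigma\) is the tangent dual norm of \(T'\).
\end{enumerate}
It is a chain for model \textup{(E)} if the norm is ellipsoidal, and for model
\textup{(E+)} if also \(\cB\cS_t\subset\cS_{t+1}\) for \(t<N\).
\end{definition}

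Replacing \(h\) by \(\alpha h(\beta\,\cdot)\), with \(\alpha,\beta>0\), turns
\((L,\Delta,\eps)\) into \((\alpha\beta^2L,\alpha\Delta,\alpha\beta\eps)\). It
therefore suffices to build chains with any parameters
\((\mu',L',\Delta',\eps')\) such that \(\mu'\le\mu\) and
\(L'\Delta'/\eps'^2\le K\). The next lemma is the resisting-oracle argument of
\cite{NY,CDHS}, with rotations that preserve the constraint.

\begin{lemma}[Resisting oracle]\label{lem:resist}
Given a chain of length \(N\), let \(\dim\M=\dim T'+N+1\) and
\(\dim\M^\perp=\dim T'^\perp+N+1\). In the corresponding model, every
deterministic algorithm with at most \(N\) queries fails on some instance on
\(\M\) with the parameters of the chain.
\end{lemma}

\begin{proof}
Let \(P\) project onto \(\M\). For a linear isometry \(U:\E'\to\E\) with
\(PU=UP'\), define
\[
  f_U(x)=h(P'U^*x),\qquad
  \|s\|_U^2=\|U^*s\|^2+\|(I-UU^*)s\|_\E^2 .
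\]
The map \(J_U(q)=UJ(U^*q)+(I-UU^*)q\) is a valid selection for this norm. In
the ellipsoidal case, \(\cB_U=U\cB U^*+I-UU^*\). Since \(U^*P=P'U^*\) and \(P\)
commutes with \(UU^*\), Assumption~\ref{ass:main} holds. Testing with the
directions \(Ud\), \(d\in T'\), shows that no \(x\in\M\) with
\(U^*x\in\cS_N\) is \(\eps\)-stationary.

We may assume that the algorithm makes exactly \(N\) queries
\(q_1,\dots,q_N\). Denote its output by \(q_{N+1}\), and put
\(\cS_{N+1}=\E'\). When \(q_t\) is chosen, \(U\) has been fixed on
\(\cS_{t-1}\). Extend it to \(\cS_t\) so that \(\cS_t\cap\cS_{t-1}^\perp\) is
mapped to vectors orthogonal to \(q_1,\dots,q_t\). This is possible because that
subspace is \(P'\)-invariant, and each of \(\M\) and \(\M^\perp\) has \(N+1\)
spare dimensions. For the final \(U\), the vector \(U^*q_t\) lies in
\(\cS_{t-1}\) and depends only on \(U|_{\cS_{t-1}}\). By the chain property, the
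answer to \(q_t\) depends only on \(U|_{\cS_t}\), so it can be given at stage
\(t\). Finally, \(U^*q_{N+1}\in\cS_N\).
\end{proof}

The following lemma makes the ambient LMO uninformative. It places the norm
that matters for smoothness behind \(N\) layers of normal directions, while the
LMO sees only a second norm \(\rho\).

\begin{lemma}[Hiding a norm]\label{lem:hide}
Let \(\{0\}=V_0\subset\dots\subset V_N\), \(N\ge1\), be subspaces of a Euclidean
space \(T\). Let \(\|\cdot\|_0\) be a norm on \(T\) with dual \(\tau\), and let
\(\rho\) be a norm with \(\tau\le\rho\le\nu\tau\). Suppose that:
\begin{enumerate}
\item[(i)] for each \(t\), the function \(\frac12\rho^2\) has a subgradient in
\(V_t\) at every point of \(V_t\);
\item[(ii)] \(h:T\to\R\) is \(L\)-smooth for \(\|\cdot\|_0\), and
\(h(0)-\inf h\le\Delta\);
\item[(iii)] \(\nabla h(V_t)\subset V_{t+1}\) for \(t<N\), and
\(\tau(\nabla h)>\sqrt3\,\eps\) on \(V_N\).
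\end{enumerate}
Then there is a chain of length \(N\) with parameters
\((\sqrt3\,\nu,L,\Delta,\eps)\). Its norm is ellipsoidal if \(\tau\) and
\(\rho\) are.
\end{lemma}

\begin{proof}
Let \(\E'=T^{N+1}\), and identify \(T\) with the first factor \(T'\). Define the
norm through its dual,
\begin{equation}\label{eq:hidden}
  \|(q_0,\dots,q_N)\|_*^2
  =\rho(q_0-q_1)^2+N\sum_{i=1}^{N-1}\rho(q_i-q_{i+1})^2+\tau(q_N)^2 .
\end{equation}
The triangle and Cauchy--Schwarz inequalities give
\(\tau(q_0)\le\sqrt3\,\|q\|_*\), and \(\|(g,\dots,g)\|_*=\tau(g)\). By
\eqref{eq:sigma},
\[
  \tau/\sqrt3\le\sigma\le\tau\quad\text{on }T .
\]
In particular \(\|\cdot\|\ge\|\cdot\|_0\) on \(T\), so \(h\) remains
\(L\)-smooth, and \(\sigma(\nabla h)>\eps\) on \(V_N\). Moreover,
\(\|P'q\|_*=\rho(q_0)\le\sqrt3\,\nu\|q\|_*\). As \(P'\) is self-adjoint, it has
the same operator norm for \(\|\cdot\|\).

Set \(\cS_t=V_t^{t+1}\times\{0\}^{N-t}\). Define \(J\) by summing subgradients
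of the terms of \eqref{eq:hidden}, multiplied by \(1/2\). Whenever the argument
of \(\rho\) lies in \(V_N\), take the subgradient in the smallest \(V_t\)
containing that argument. If \(q\in\cS_t\) and \(t<N\), then \(q_N=0\), all
differences \(q_i-q_{i+1}\) lie in \(V_t\), and those with \(i>t\) vanish. Hence
\(J(q)\in\cS_{t+1}\).
\end{proof}

\subsection{Models (G) and (E+)}\label{sec:easy}

For integers \(m\ge2\) and \(n\ge1\), let \(X=(\R^{m+1})^n\). A point has
\emph{blocks} \(x_j=(x_{j,0},\dots,x_{j,m})\), whose first and last entries we
denote by \(b_j=x_{j,0}\) and \(a_j=x_{j,m}\). Let \(V_t\) be spanned by the
first \(t\) coordinates in lexicographic order, and put
\[
  N=n(m+1)-1\ge nm,\qquad
  Q(x)=\frac m2\sum_{j}\sum_{i=0}^{m-1}(x_{j,i}-x_{j,i+1})^2 .
\]
Then \(V_N=\{a_n=0\}\), \(\nabla Q(V_t)\subset V_{t+1}\), and
\(\|a-b\|_2^2\le2Q(x)\). The function \(Q\) is Nesterov's tridiagonal quadratic
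\cite{Nes}. Inserting it between the links of a nonconvex chain is a known
device; see \cite{LTZJ,Zhou}.

Fix nondecreasing \(C^2\) functions \(\Psi\) and \(\Gamma\) with bounded first
and second derivatives, such that \(\Psi=0\) on \((-\infty,0]\), \(\Psi=1\) on
\([1,\infty)\), \(0\le\Gamma\le4\), and \(\Gamma'=1\) on \([-1,2]\). With
\(a_0:=1\), define
\[
  h(x)=Q(x)+\sum_{j=1}^n\Bigl(\tfrac12\min\{b_j,0\}^2-\Psi(a_{j-1})\Gamma(b_j)\Bigr),
  \qquad
  \|x\|_0^2=2Q(x)+\|a\|_2^2+\|b\|_2^2 .
\]

\begin{lemma}\label{lem:simple}
The function \(h\) is \(O(1)\)-smooth for \(\|\cdot\|_0\), and satisfies
\(h(0)-\inf h\le4n\) and \(\nabla h(V_t)\subset V_{t+1}\) for \(t<N\). For every
\(x\in V_N\), there is a direction \(d\) with \(\ip{\nabla h(x)}d\le-1\) that
vanishes outside one block and equals \((1,\dots,1)\) or \((0,1/m,\dots,1)\) on
that block.
\end{lemma}

\begin{proof}
The function \(Q\) is \(1\)-smooth for \(\|\cdot\|_0\), and the summands have
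Lipschitz gradients and involve disjoint pairs \((a_{j-1},b_j)\). Also
\(h(0)\le0\) and \(h\ge-4n\). Let \(x\in V_t\), and let block \(j\) contain
coordinate \(t+1\). Then \(a_j=0\) and all later blocks vanish. The summands
with index greater than \(j\) have zero gradient, and the others involve only
coordinates up to \(b_j\). Hence \(\nabla h(x)\in V_{t+1}\).

For \(x\in V_N\), let \(j\ge1\) be the first index with \(a_j<1\). Then
\(\Psi(a_{j-1})=1\). All partial derivatives of \(h-Q\) are nonpositive. If
\(b_j\le2\), then \(\partial_{b_j}(h-Q)\le-1\), and \(Q\) is constant along the
first direction in block \(j\). If \(b_j>2\), the derivative of \(Q\) along the
second direction is \(a_j-b_j<-1\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} in model \textup{(G)}]
Both directions in Lemma~\ref{lem:simple} have \(\|d\|_0=\sqrt2\), so
\(\tau(\nabla h)\ge1/\sqrt2\) on \(V_N\). Define
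\[
  v_j(x)=|a_j|+\sum_{i<m}|x_{j,i}-x_{j,i+1}|,\qquad
  \|x\|_{\rm v}^2=\tfrac12\sum_jv_j(x)^2 .
\]
The Cauchy--Schwarz inequality gives \(\|x\|_{\rm v}\le\|x\|_0\). Since
\(|a_j|,|b_j|\le v_j\) and \(2Q\le m\sum_jv_j^2\), we also have
\(\|x\|_0\le\nu\|x\|_{\rm v}\) with \(\nu=\sqrt{2(m+2)}\). Thus the dual
\(\rho\) of \(\|\cdot\|_{\rm v}\) satisfies \(\tau\le\rho\le\nu\tau\). Summation
by parts gives
\[
  \rho(g)^2=2\sum_j\max_{0\le k\le m}\Bigl(\sum_{i\le k}g_{j,i}\Bigr)^2 .
\]
Choosing the first maximizing \(k\) in each block yields a subgradient that lies
in \(V_t\) whenever \(g\) does. Lemma~\ref{lem:hide} gives a chain of length
\(N\) with parameters \((\sqrt{6(m+2)},O(1),4n,1/3)\). Take
\(m=\lfloor\mu^2/6\rfloor-2\) and \(n=\lfloor c_0K\rfloor\), for a small
absolute constant \(c_0\). Then \(N=\Omega(\mu^2K)\), and
Lemma~\ref{lem:resist} applies after rescaling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} in model \textup{(E+)}]
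Let \(\E'=X\times X\), \(T'=\{(x,x):x\in X\}\), \(\cS_t=V_t\times V_t\), and
\[
  \|(y,y')\|^2=\frac{\|y\|_2^2+\|y'\|_2^2}m
  +m\sum_j\sum_{i<m}(y'_{j,i}-y_{j,i+1})^2 .
\]
The operator \(\cB\) is block diagonal, and its only couplings are between
\(y'_{j,i}\) and \(y_{j,i+1}\). Hence both \(\cB\) and \(\cB^{-1}\) map
\(\cS_t\) into \(\cS_{t+1}\). Its eigenvalues are \(1/m\) and \(1/m+2m\), so
\(P'\) has operator norm at most \(\sqrt{1+2m^2}\le2m\).

On \(T'\), we have \(\|(x,x)\|^2=2\|x\|_2^2/m+2Q(x)\). Averaging
\(a_j^2\le2x_{j,i}^2+2(a_j-x_{j,i})^2\) over \(i\) and summing over \(j\) gives
\(\|a\|_2^2\le2\|x\|_2^2/m+4Q(x)\). The same holds for \(b\), so
\(\|x\|_0^2\le5\|(x,x)\|^2\). Thus \((x,x)\mapsto h(x)\) is \(O(1)\)-smooth.
Both directions in Lemma~\ref{lem:simple} satisfy \(\|(d,d)\|^2\le5\). We obtain
a chain for model (E+) with parameters \((2m,O(1),4n,1/3)\). Take
\(m=\lfloor\mu/2\rfloor\) and \(n=\lfloor c_0K\rfloor\), and apply
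Lemma~\ref{lem:resist}.
\end{proof}

\subsection{Model (E)}\label{sec:hard}

We keep \(X\), \(V_t\), \(N\), \(Q\), and \(\Psi\). Let \(W:\R^n\to X\) be given
by \((Ww)_{j,i}=w_j\). In this subsection, put
\[
  |x|^2=\|a\|_2^2+\|b\|_2^2+\frac1m\sum_j\sum_{0<i<m}x_{j,i}^2,
  \qquad DF:=W^*\nabla F .
\]
Thus \((DF)_j\) is the derivative of \(F\) under a uniform shift of block \(j\).
We have \(\|W^*g\|_2\le\sqrt3\,|g|_*\) and \(DQ=0\). Since
\(Q\le2m^2|\cdot|^2\), the function \(Q\) is \(4m^2\)-smooth for \(|\cdot|\),
and \(|\nabla Q|_*^2\le8m^2Q\).

The final norm will give \(DF\) a large weight in the stationarity measure,
through extra coordinates that no query reveals. However, a smooth function
that is bounded below cannot have a large gradient where its value is low. We
therefore need \(DF\) to be bounded away from zero and also not too large. The
function in Lemma~\ref{lem:simple} is unsuitable, since all its links can be
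active at once. The following proposition provides a replacement.

\begin{proposition}\label{prop:phi}
For each \(m\ge2\), there is an integer \(p=O(m^2\log^4m)\) such that, for every
positive multiple \(n\) of \(p\), some \(\varphi:X\to\R\) satisfies:
\begin{enumerate}
\item[(i)] \(\nabla\varphi(V_t)\subset V_{t+1}\) for \(t<N\), and
\(\|D\varphi\|_2\ge1/\sqrt3\) on \(V_N\);
\item[(ii)] \(\varphi\) is \(O(m^2)\)-smooth for \(|\cdot|\), and \(D\varphi\)
is \(O(1)\)-Lipschitz from \(|\cdot|\) to \(\|\cdot\|_2\);
\item[(iii)] \(\varphi(0)\le0\), \(\varphi\ge Q/2-O(n)\), and
\(m^{-2}|\nabla\varphi|_*^2+m^2\|D\varphi\|_2^2=O(Q+n)\).
\end{enumerate}
\end{proposition}

The construction uses a smoothed maximum. Let \(\chi(s)\) equal \(0\) for
\(s\le-1\), \((s+1)^2/4\) for \(|s|\le1\), and \(s\) for \(s\ge1\). For
\(\omega>0\) and functions \(A,B\), set
\[
  F=\smax_\omega(A,B):=B+\omega\chi\bigl((A-B)/\omega\bigr).
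\]
Then \(\max\{A,B\}\le F\le\max\{A,B\}+\omega/4\) and
\(\nabla F=\lambda\nabla A+(1-\lambda)\nabla B\). The \emph{weight}
\(\lambda=\chi'((A-B)/\omega)\in[0,1]\) equals \(1\) if \(A-B\ge\omega\), and
\(0\) if \(A-B\le-\omega\).

Write \(\Lambda_1(F)=\sup|\nabla F|_*\) and \(\Theta_1(F)=\sup\|DF\|_2\). Let
\(\Lambda_2(F)\) and \(\Theta_2(F)\) be the Lipschitz constants of \(\nabla F\)
and \(DF\), from \(|\cdot|\) to these two norms. Put
\(\Lambda=\Lambda_1(A)+\Lambda_1(B)\) and \(\Theta=\Theta_1(A)+\Theta_1(B)\).
The weight is \((\Lambda/\omega)\)-Lipschitz, so
\begin{equation}\label{eq:calculus}
\begin{aligned}
  \Lambda_1(F)&\le\max\{\Lambda_1(A),\Lambda_1(B)\},&
  \Lambda_2(F)&\le\max\{\Lambda_2(A),\Lambda_2(B)\}+\Lambda^2/\omega,\\
  \Theta_1(F)&\le\max\{\Theta_1(A),\Theta_1(B)\},&
  \Theta_2(F)&\le\max\{\Theta_2(A),\Theta_2(B)\}+\Lambda\Theta/\omega .
\end{aligned}
\end{equation}

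We now define functions \(F_\ell\) of \(2^\ell\) blocks. The last block of each
left half acts on that whole half, as in a binary indexed tree \cite{Fen}. For
any list \(x\) of blocks, let \(R(x)=\sum_j\chi(b_j-a_j)\ge0\), and note that
\(DR=0\). Starting from \(c_0'=0\) and \(u_0=1\), put
\[
  \omega_\ell=2^{3\ell/4},\quad
  \kappa_\ell=c'_\ell+u_\ell+(\ell+4)\omega_\ell,\quad
  c'_{\ell+1}=c'_\ell+\kappa_\ell,\quad
  u_{\ell+1}=u_\ell+\omega_\ell/4 .
\]
Then \(u_\ell=O(\omega_\ell)\). The increments of \(c'_\ell/2^\ell\) are
summable, so \(c'_\ell=O(2^\ell)\). Set \(F_0=-b_1\). Given \(2^{\ell+1}\)
blocks, split them into halves \(x'\) and \(x''\), let \(\theta\) be the last
coordinate of \(x'\), and define
\begin{equation}\label{eq:tree}
\begin{gathered}
  A=F_\ell(x')-(\ell+1)\omega_\ell\,\chi(\theta/\omega_\ell-1),\qquad
  B=F_\ell(x'')-R(x')-\kappa_\ell,\\
  F_{\ell+1}=\smax_{\omega_\ell}(A,B).
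\end{gathered}
\end{equation}
Each \(F_\ell\) depends only on \((a,b)\).

\begin{lemma}[Properties of the tree]\label{lem:tree}
For every \(\ell\ge0\):
\begin{enumerate}
\item[(i)] \(F_\ell\ge-c'_\ell-a_{2^\ell}-R\) everywhere, and
\(F_\ell\le u_\ell\) if \(b\ge-1\);
\item[(ii)] if \(a_j=0\) and all later blocks vanish, then the partial
derivatives of \(F_\ell\) with respect to \(a_j\) and to those blocks vanish;
\item[(iii)] \(DF_\ell\le0\) everywhere, and \(\|DF_\ell\|_2\ge1/\sqrt3\) if
\(b\ge-1\);
\item[(iv)] \(\Lambda_1(F_\ell)=O(2^{\ell/2})\),
\(\Lambda_2(F_\ell)=O(2^{\ell/4})\), \(\Theta_1(F_\ell)\le(\ell+1)^2\), and
\(\Theta_2(F_\ell)=O(1)\).
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on \(\ell\). The case \(\ell=0\) is immediate, since
\(\chi(s)\ge s\) and \(DF_0=-1\).

\emph{Part \textup{(i)}.}
The lower bound follows from \(F_{\ell+1}\ge B\). The upper bound follows from
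\(A\le F_\ell(x')\) and \(B\le F_\ell(x'')\). We record a consequence for the
weight \(\lambda\) in \eqref{eq:tree}. If \(\theta\le2\omega_\ell\) and
\(b\ge-1\) on \(x''\), then
\begin{equation}\label{eq:tie}
  A-B\ge-c'_\ell-2\omega_\ell-(\ell+1)\omega_\ell-u_\ell+\kappa_\ell
  =\omega_\ell,\qquad\text{so }\lambda=1 .
\end{equation}

\emph{Part \textup{(ii)}.}
If block \(j\) lies in \(x'\), then \(\theta=0\) and \(x''=0\). By
\eqref{eq:tie} and \(\chi'(-1)=0\), we get
\(\nabla F_{\ell+1}=(\nabla F_\ell(x'),0)\). If block \(j\) lies in \(x''\),
the only term of \eqref{eq:tree} that involves \(x''\) is \(F_\ell(x'')\). In
both cases the induction hypothesis applies.

\emph{Part \textup{(iii)}.}
With \(e\) the last unit vector of \(\R^{2^\ell}\),
\[
  DF_{\ell+1}=\Bigl(\lambda\bigl[DF_\ell(x')-(\ell+1)\chi'(\theta/\omega_\ell-1)e\bigr],\
  (1-\lambda)DF_\ell(x'')\Bigr)\le0 .
\]
Let \(b\ge-1\). We prove the stronger bound
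\(\|DF_\ell\|_2^{-2}\le1+\sum_{i=1}^\ell i^{-2}<3\). If \(\lambda=1\), then
\(\|DF_{\ell+1}\|_2\ge\|DF_\ell(x')\|_2\). Otherwise \eqref{eq:tie} gives
\(\theta>2\omega_\ell\), so \(\chi'(\theta/\omega_\ell-1)=1\). By the
Cauchy--Schwarz inequality,
\[
  \|DF_{\ell+1}\|_2^2\ge\lambda^2(\ell+1)^2+(1-\lambda)^2\|DF_\ell(x'')\|_2^2
  \ge\bigl((\ell+1)^{-2}+\|DF_\ell(x'')\|_2^{-2}\bigr)^{-1}.
\]

\emph{Part \textup{(iv)}.}
On \(2^\ell\) blocks, \(\Lambda_1(R)\le2^{(\ell+1)/2}\) and
\(\Lambda_2(R)\le1\). By \eqref{eq:calculus}, passing from \(\ell\) to
\(\ell+1\) increases \(\Lambda_1\) by at most \(\ell+1+2^{(\ell+1)/2}\), and
\(\Theta_1\) by at most \(\ell+1\). This proves the bounds on \(\Lambda_1\) and
\(\Theta_1\). It then increases \(\Lambda_2\) by at most
\[
  1+(\ell+1)/\omega_\ell+O(2^\ell/\omega_\ell)=O(2^{\ell/4}),
\]
and \(\Theta_2\) by at most
\[
  (\ell+1)/\omega_\ell+O\bigl(2^{\ell/2}(\ell+1)^2/\omega_\ell\bigr)
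  =O\bigl((\ell+1)^22^{-\ell/4}\bigr).
\]
The last increments are summable.
\end{proof}

To obtain arbitrarily long chains, we connect copies of one tree in series.

\begin{proof}[Proof of Proposition~\ref{prop:phi}]
\emph{Step 1: Construction.}
Let \(r\ge0\) be the least integer with \(2^r\ge m^2(r+1)^4\), and put
\(p=2^r\). Minimality gives \(p<2m^2r^4\). Hence \(r=O(\log m)\) and
\(p=O(m^2\log^4m)\), and in particular \(p^{1/4}=O(m^2)\). Split \(x\) into
\(k=n/p\) consecutive groups \(x^1,\dots,x^k\) of \(p\) blocks. Let \(\theta_i\)
be the last coordinate of \(x^i\), and set \(\theta_0=p\). With
\(\kappa=c'_r+u_r+5p=O(p)\), define
\begin{gather*}
  Z_i=\bigl(p^2+2pQ(x^i)\bigr)^{1/2},\qquad
  A_i=F_r(x^i)-u_r-2p,\qquad
  B_i=-\kappa\Psi(\theta_{i-1}/p)-Z_i,\\
  \Phi_i=\smax_p(A_i,B_i),\qquad
  H=\int_0^{\|b_-\|_2}\min\{s,1\}\,ds,\qquad
  \varphi=Q+H+\sum_{i=1}^k\Phi_i,
\end{gather*}
where \(b_-=\max\{-b,0\}\). The gradient of \(H\) with respect to \(b\) is
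\(DH=-b_-/\max\{1,\|b_-\|_2\}\). This is the projection of \(b\) onto the
nonpositive part of the unit ball, so it is \(1\)-Lipschitz. Also \(DH\le0\)
and \(DZ_i=0\), and hence \(D\Phi_i\le0\).

Two cases determine the weight of \(\Phi_i\). If \(x^i=0\) and
\(\theta_{i-1}=0\), then \(A_i\le-2p\) and \(B_i=-p\), so
\begin{equation}\label{eq:closed}
  \nabla\Phi_i=\nabla B_i=0 .
\end{equation}
Next, \(R(x^i)\le p/4+(2pQ(x^i))^{1/2}\le p/4+Z_i\). If \(\theta_{i-1}\ge p\)
and \(\theta_i\le p\), Lemma~\ref{lem:tree}(i) therefore gives
\(A_i-B_i\ge\kappa-c'_r-u_r-13p/4\ge p\), so
\begin{equation}\label{eq:open}
  D\Phi_i=DF_r(x^i).
\end{equation}

\emph{Step 2: Part \textup{(i)}.}
Let \(x\in V_t\) with \(t<N\), and suppose that coordinate \(t+1\) lies in block
\(j\), which belongs to group \(i\). Then \(a_j=0\) and all later blocks vanish.
The terms after \(\Phi_i\) have zero gradient by \eqref{eq:closed}, and those
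before it involve only earlier groups. The gradient of \(\Phi_i\) is a linear
combination of \(\nabla F_r(x^i)\), \(\nabla Q(x^i)\), and, if \(i>1\), the unit
vector of \(\theta_{i-1}\). These lie in \(V_{t+1}\), the first by
Lemma~\ref{lem:tree}(ii). So do \(\nabla Q\) and \(\nabla H\).

Now let \(x\in V_N\). If some \(b_j<-1\), then \(\|DH\|_2=1\). Otherwise take
the first \(i\) with \(\theta_i<p\), which exists because \(\theta_k=0\). By
\eqref{eq:open} and Lemma~\ref{lem:tree}(iii),
\(\|D\Phi_i\|_2\ge1/\sqrt3\). All terms of \(D\varphi\) are nonpositive, so
\(\|D\varphi\|_2\ge1/\sqrt3\) in both cases.

\emph{Step 3: Parts \textup{(ii)} and \textup{(iii)}.}
We have \(\nabla Z_i=p\nabla Q(x^i)/Z_i\), so \(\Lambda_1(Z_i)\le2m\sqrt p\).
The function \(Z_i\) is convex, being the Euclidean norm of an affine map, and
its Hessian is at most \((p/Z_i)\nabla^2Q\). Hence \(\Lambda_2(Z_i)\le4m^2\).
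The four constants of \(\kappa\Psi(\theta_{i-1}/p)\) are \(O(1)\).
Lemma~\ref{lem:tree}(iv) and \eqref{eq:calculus} now give
\begin{align*}
  \Lambda_1(\Phi_i)&=O(m\sqrt p),&
  \Lambda_2(\Phi_i)&=O(p^{1/4}+m^2)=O(m^2),\\
  \Theta_1(\Phi_i)&=O((r+1)^2),&
  \Theta_2(\Phi_i)&=O\bigl(1+m(r+1)^2/\sqrt p\bigr)=O(1).
\end{align*}
Each block enters at most two of the \(\Phi_i\). The Lipschitz constants of
their sum are therefore at most twice the largest individual ones, which proves
part (ii). For the same reason,
\[
  |\nabla\varphi|_*^2=O(m^2Q+km^2p),\qquad
  m^2\|D\varphi\|_2^2=O\bigl(km^2(r+1)^4\bigr)=O(kp).
\]
Finally, \(\Phi_i(0)\le-p+p/4\), and
\(\Phi_i\ge B_i\ge-\kappa-2p-Q(x^i)/2\). Since \(kp=n\) and \(H\ge0\),
part (iii) follows.
\end{proof}

It remains to extend \(\varphi\) to the extra coordinates. We use the extension
formula of Azagra, Le Gruyer, and Mudarra \cite{ALM}. Drori and Shamir
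\cite{DS} also used smooth interpolation with a prescribed lower bound to
construct hard instances.

\begin{lemma}[Extension with a lower bound]\label{lem:extend}
Let \(Y\) be a nonempty subset of a Hilbert space with inner product
\((\cdot,\cdot)\) and norm \(\|\cdot\|\). Suppose that numbers \(h_y\) and
vectors \(g_y\) satisfy
\[
  |h_z-h_y-(g_y,z-y)|\le M_0\|z-y\|^2,\qquad
  \|g_z-g_y\|\le M_0\|z-y\|\qquad(y,z\in Y).
\]
If \(M\ge7M_0>0\) and \(h_y-\|g_y\|^2/(2M)\ge-\Delta\) on \(Y\), then there is
an \(M\)-smooth function \(h\ge-\Delta\) with value \(h_y\) and gradient \(g_y\)
at each \(y\in Y\).
\end{lemma}

\begin{proof}
Since \(M/4-M_0^2/(4M)\ge3M_0/2\), the hypotheses imply
\[
  h_z\le h_y+\tfrac12(g_y+g_z,z-y)+\tfrac M4\|z-y\|^2-\tfrac1{4M}\|g_z-g_y\|^2
  \qquad(y,z\in Y).
\]
Under this condition, \cite[Theorem~3.4]{ALM} states that
\[
  h=\operatorname{conv}\bigl(u+\tfrac M2\|\cdot\|^2\bigr)-\tfrac M2\|\cdot\|^2,
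  \qquad
  u(z)=\inf_{y\in Y}\bigl\{h_y+(g_y,z-y)+\tfrac M2\|z-y\|^2\bigr\},
\]
is an \(M\)-smooth extension of the data, where \(\operatorname{conv}\) denotes
the convex envelope. Here \(u\ge-\Delta\). Thus the convex function
\(-\Delta+\frac M2\|\cdot\|^2\) lies below the envelope, and \(h\ge-\Delta\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} in model \textup{(E)}]
On \(T=X\times\R^n\), define the ellipsoidal norm and its dual
\[
  \|(x,w)\|_0^2=m^2|x-Ww|^2+m^{-2}\|w\|_2^2,\qquad
  \tau(g,z)^2=m^{-2}|g|_*^2+m^2\|W^*g+z\|_2^2 .
\]
Let \(\rho(g,z)^2=7m^2(|g|_*^2+\|z\|_2^2)\). The bound
\(\|W^*g\|_2^2\le3|g|_*^2\) gives \(\tau\le\rho\), and also
\[
  |g|_*^2+\|z\|_2^2\le7|g|_*^2+2\|W^*g+z\|_2^2\le7m^2\tau(g,z)^2 .
\]
Hence \(\rho\le7m^2\tau\). The quadratic form \(\rho^2\) is diagonal, so its
gradient preserves each subspace \(V_t\times\{0\}\).

At each point \((x,0)\), prescribe the value \(\varphi(x)\) and the Euclidean
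gradient \((\nabla\varphi(x),0)\). We apply Lemma~\ref{lem:extend} in the
Hilbert space \((T,\|\cdot\|_0)\), where the length of a gradient is the
\(\tau\)-norm of the corresponding Euclidean gradient. Note that
\[
  \|(x-y,0)\|_0=m|x-y|,\qquad
  \tau(g,0)^2=m^{-2}|g|_*^2+m^2\|W^*g\|_2^2 .
\]
Proposition~\ref{prop:phi}(ii) therefore gives the first two hypotheses of the
lemma with \(M_0=O(1)\). For a sufficiently large absolute constant \(M\),
Proposition~\ref{prop:phi}(iii) gives
\[
  \varphi(x)-\frac{\tau(\nabla\varphi(x),0)^2}{2M}
  \ge\frac{Q(x)}2-O(n)-\frac{O(Q(x)+n)}{M}\ge-O(n).
\]
We obtain a function \(h\) on \(T\) that is \(O(1)\)-smooth for
\(\|\cdot\|_0\), with \(h(0)-\inf h=O(n)\) and
\(\nabla h(x,0)=(\nabla\varphi(x),0)\). By Proposition~\ref{prop:phi}(i),
\(\nabla h\) maps \(V_t\times\{0\}\) into \(V_{t+1}\times\{0\}\) for \(t<N\),
and \(\tau(\nabla h)\ge m/\sqrt3\) on \(V_N\times\{0\}\).

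Lemma~\ref{lem:hide} now yields an ellipsoidal chain of length \(N\ge nm\) with
parameters
\[
  (\mu',L',\Delta',\eps')=\bigl(13m^2,\ O(1),\ O(n),\ m/4\bigr),
  \qquad L'\Delta'/\eps'^2=O(n/m^2).
\]
Take \(m=\lfloor\sqrt{\mu/13}\rfloor\). Let \(n\) be the largest multiple of
\(p\) not exceeding \(c_0m^2K\), for a small absolute constant \(c_0\). Since
\(p=O(m^2\log^4m)\) and \(K\ge C\log^4\mu\), we have \(n\ge c_0m^2K/2\) when
\(C\) is large. Thus \(N=\Omega(m^3K)=\Omega(\mu^{3/2}K)\), and
Lemma~\ref{lem:resist} completes the proof after rescaling.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

For deterministic algorithms with a black-box norm, the worst-case price of an
ambient LMO is \(\mu^2\) in general. For ellipsoids it is \(\mu^{3/2}\), up to a
logarithm and for \(K\ge C\log^4\mu\), and it falls to \(\mu\) when the metric
can also be applied. Thus MCSD-TP can be improved in general only by using more
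about the norm than its LMO, and none of the three models recovers the \(O(K)\)
complexity of a tangent LMO.

Some questions are not settled here. First, a factor \(\log\mu\) separates our
bounds in model (E). It comes from the bisection, which uses only function
values. Second, the lower bounds are proved for deterministic algorithms, and
we have not treated randomized ones. Third, Assumption~\ref{ass:main} controls
\(f\) only along the manifold. If \(f\) is also \(L\)-smooth on the whole
ambient space, the normal component of its gradient may carry information about
the norm, and the complexity could be smaller.

\end{document}
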